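# Novel Mass under Adaptive Labeling: Sharp Finite-Sample and Anytime Rates in Partially-Observed Label Space

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the novel mass, the probability that a new input belongs to a class not yet observed, when labels are bought adaptively. Each of $T$ inputs is labeled with a history-dependent probability of at least $\rho$. Although about $\rho T$ labels are guaranteed, the effective sample size turns out to be $N=\rho^2T$. We (i) construct an estimator with mean squared error $O(\log N/N)$ for every distribution and every labeling policy, (ii) give a two-sided confidence sequence of radius $O(\log N/\sqrt N)$, (iii) prove that both rates are optimal, logarithms included, (iv) show that the classical rate $1/(\rho T)$ returns when the design is fixed in advance, and (v) extend the estimator to open-set conformal coverage and to Prediction-Powered Inference. Uniformly consistent estimation is therefore possible if and only if $\rho\sqrt T\to\infty$. For $\rho$ below an absolute constant, the lower bounds hold even if the estimator knows the feature distribution and the complete labeling algorithm.

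## 1 Introduction

A deployed classifier meets classes that were absent from its training data. Its operator sends some inputs to annotators, usually favoring the unfamiliar ones, and adds the classes they find. The operator then needs to know how much probability lies outside the *current* label set. That number limits the coverage of any prediction set built from known labels, and it indicates when annotation can stop.

Ngnie (2026) makes this novel mass the central quantity of a pipeline combining Conformal Prediction with Prediction-Powered Inference (PPI). That paper shows that features alone cannot detect novelty, and gives one-sided bounds on the novel mass of a frozen label set. It also sets up a sequential protocol with history-dependent labeling probabilities, in which a bound on the novel mass is assumed. We determine how accurately the novel mass can be learned within that protocol, for an i.i.d. stream and a growing label set.

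Related work mostly concerns passive data. From $n$ i.i.d. labels, the Good–Turing estimator has mean squared error of the optimal order $1/n$ (Good, 1953; Rajaraman et al., 2017). There are extensions to Markov data (Pananjady et al., 2024; Skorski, 2026) and to conformal classification under exchangeability (Xie et al., 2025). Feldman et al. (2026) study the missing mass of a region selected from a fully observed i.i.d. sample. Bubeck et al. (2013) use Good–Turing estimates to choose among sources whose items of interest do not overlap, and Böhme et al. (2021) document the bias that adaptive sampling causes in software testing. Active inference (Zrnic & Candès, 2024) allows adaptive labeling but targets a fixed parameter. To our knowledge, no minimax rate was known when the labeling policy itself moves the target.

First, we estimate the mass of each class using only the labels collected *after* its discovery. The error is then a martingale, apart from a short lag, and the risk is $O(\log N/N)$. Second, we prove a matching lower bound. With $\rho=T^{-\kappa}$, a design fixed in advance allows consistent estimation for every $\kappa<1$, whereas adaptive labeling allows it only for $\kappa<1/2$. Third, we show that continuous monitoring raises the optimal squared error to $\log^2N/N$. This extra factor $\log N$ contrasts with the iterated logarithm that suffices for a fixed mean (Howard et al., 2021). Fourth, we use the estimator to certify conformal coverage, novel classes included, and we identify the predictions that improve its rate.

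## 2 Setup and notation

Let $P$ be a law on $\mathcal X\times\mathcal Y$ with $\mathcal Y$ countable. Write $p_y=P(Y=y)$ and $Pg=\int g\,dP$. Given a filtration $(\mathcal F_t)$, the triple $(X_t,Y_t,U_t)\sim P\otimes\mathrm{Unif}[0,1]$ is $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$.

A *policy with floor* $\rho\in(0,1/2]$ is a sequence of $\mathcal F_{t-1}$-measurable functions $\pi_t:\mathcal X\to[\rho,1]$. The labeling indicator is $\xi_t=\mathbf 1\{U_t\le\pi_t(X_t)\}$. Labels with $U_t\le\rho$ are bought by every policy, and we call them *forced*. The *record* contains $X_t$, $\pi_t(X_t)$, $\xi_t$, and $Y_t$ when $\xi_t=1$. A policy is *public* if it is a fixed function of the past record and the estimator may depend on that function.

Starting from a known label set $S_0$, define

$$S_t=S_0\cup\{Y_s:s\le t,\ \xi_s=1\},\qquad M_t=\sum_{y\notin S_t}p_y .$$

Thus $M_t$ is the current novel mass. Put $D_t=M_{t-1}-M_t$ for $t\ge1$, and $D_0=1$. Then $\sum_{t\ge1}D_t\le1$.

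Our upper bounds cover a wider class of targets. Losses $\ell_t:\mathcal X\times\mathcal Y\to[0,1]$, computed from the record up to time $t$, are *discovery-driven* if

$$\ell_t(x,y)=\ell_{t-1}(x,y)\quad\text{whenever } y\notin S_t\setminus S_{t-1}.$$

Put $R_t=P\ell_t$, $\Delta_0=\ell_0$ and $\Delta_t=\ell_t-\ell_{t-1}$. Then $|R_s-R_t|\le M_s-M_t$ for $s\le t$. The choice $\ell_t=\mathbf 1\{y\notin S_t\}$ gives $R_t=M_t$.

Throughout, $N=\rho^2T$ and $N_t=\rho^2t$. The symbol $\asymp$ hides only absolute constants. In lower bounds, $\mathcal X=\mathcal Y=\mathbb N$ and $S_0=\varnothing$.

## 3 Theoretical framework

### 3.1 Estimation of the current novel mass

#### 3.1.1 Estimator and operational procedure

Reweighting Good–Turing does not remove the bias caused by adaptivity. Let $X=Y$ be uniform on $\{1,\dots,T\}$ and $S_0=\varnothing$. Label new values surely and old values with probability $1/2$. Then $\mathbb EM_T\to e^{-1}<0.37$, while the expected number of classes labeled exactly once, divided by $T$, tends to

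$$\int_0^1e^{-s}e^{-(1-s)/2}\,ds>0.47 .$$

The ordinary and the inverse-propensity Good–Turing estimators give each such class weight at least $1/T$. Both therefore have asymptotic bias above $0.1$.

**Definition 3.1** (Forward estimator). *For integers $1\le h\le\min(W,T)$, put $w_s=\min(T-s,W)$ and*

$$\widehat R_T(h,W)=\sum_{s=0}^{T-h}\frac1{w_s}\sum_{t=s+1}^{s+w_s}\frac{\xi_t}{\pi_t(X_t)}\,\Delta_s(X_t,Y_t).$$

For the novel mass, this is an estimate of $M_0$ minus the weighted post-discovery frequencies of the classes found by time $T-h$.

---

**Algorithm 1** Forward monitoring

**Require:** the record up to time $t$, the floor $\rho$
**Ensure:** an estimate $\bar R_t$ of $R_t$

1. Let $h$ be the largest power of two with $h^2\le t$.
2. Set $W=h\lceil\rho h\rceil$ and $u=h\lfloor t/h\rfloor$.
3. Return $\widehat R_u(h,W)$, clipped to $[0,1]$.

---

#### 3.1.2 Finite-sample guarantees and fundamental limits

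The forced labels limit how fast any policy can discover mass.

**Lemma 3.2** (Speed of discovery). *For all integers $s,w\ge1$,*

$$\mathbb ED_s\le\frac1{\rho s},\qquad \mathbb E\exp\{\rho s(M_s-M_{s+w})\}\le e^w .$$

*Proof.* We have $\mathbb ED_s\le\sum_yp_y^2(1-\rho p_y)^{s-1}$. The first bound follows because $s\rho p_y(1-\rho p_y)^{s-1}$ is a binomial probability.

Let $A_y$ indicate that no forced label up to time $s$ equals $y$. Let $B_y$ indicate that $y\in\{Y_{s+1},\dots,Y_{s+w}\}$. Then $M_s-M_{s+w}\le\sum_yp_yA_yB_y$. For finite $F\subset\mathcal Y$, independence and a union bound over arrival times give

$$\mathbb E\prod_{y\in F}A_yB_y\le\Big(1-\rho\sum_{y\in F}p_y\Big)^s\prod_{y\in F}wp_y\le\prod_{y\in F}wp_ye^{-\rho sp_y}.$$

Expanding the product below and using monotone convergence,

$$\mathbb E\,e^{\rho s\sum_yp_yA_yB_y}=\mathbb E\prod_y\big(1+(e^{\rho sp_y}-1)A_yB_y\big)\le\prod_y(1+wp_y)\le e^w.\qquad\square$$

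For deterministic weights $\kappa(s,t)$, $0\le s<t$, define

$$g_t=\sum_{s<t}\kappa(s,t)\Delta_s,\qquad \mathsf E_u[\kappa]=\sum_{t\le u}\Big(\frac{\xi_t}{\pi_t(X_t)}g_t(X_t,Y_t)-Pg_t\Big).$$

**Lemma 3.3** (Martingale error). *If $|\kappa|\le1/h$, then $(\mathsf E_u[\kappa])_u$ is a martingale with increments bounded by $4/(\rho h)$. Its predictable quadratic variation at time $u$ is at most*

$$\frac2\rho\sum_{s<u}D_s\sum_{s<t\le u}\kappa(s,t)^2 .$$

*Proof.* Since $g_t$ is $\mathcal F_{t-1}$-measurable, the $t$-th term has conditional mean zero and conditional variance at most $Pg_t^2/\rho$. The functions $\Delta_s$, $s\ge1$, have disjoint supports and satisfy $P\Delta_s^2\le D_s$. Hence $|g_t|\le2/h$ and

$$Pg_t^2\le2\sum_{s<t}\kappa(s,t)^2D_s.\tag{3.1}$$

Both claims follow. $\square$

**Theorem 3.4** (Finite-sample guarantee). *Let $N\ge4$. For every $P$, every policy with floor $\rho$, and every discovery-driven loss,*

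$$\mathbb E\big(\widehat R_T(\lceil\sqrt T\rceil,T)-R_T\big)^2\le\frac{28+4\log N}{N}.$$

*Proof.* Let $h=\lceil\sqrt T\rceil$. Then $\widehat R_T-R_{T-h}=\mathsf E_T[\kappa]$ for $\kappa(s,t)=\mathbf 1\{s\le T-h\}/(T-s)$. Apply Lemma 3.3. For $T-s>\rho T$ use $\sum_{s\ge0}D_s\le2$. The other indices have $s\ge T/2$, so $\mathbb ED_s\le2/(\rho T)$. This gives

$$\mathbb E(\widehat R_T-R_{T-h})^2\le\frac2\rho\sum_{s=0}^{T-h}\frac{\mathbb ED_s}{T-s}\le\frac4N+\frac4N\sum_{h\le i\le\rho T}\frac1i\le\frac{8+2\log N}N .$$

By Lemma 3.2 and Markov's inequality, $\rho(T-h)(M_{T-h}-M_T)$ is stochastically dominated by $h$ plus a standard exponential variable. Since $T\ge16$,

$$\mathbb E(R_{T-h}-R_T)^2\le\frac{h^2+2h+2}{\rho^2(T-h)^2}\le\frac6N .$$

Conclude with $(a+b)^2\le2a^2+2b^2$. $\square$

Neither the second factor of $\rho$ nor the logarithm can be removed.

**Theorem 3.5** (Fundamental limits). *There are absolute constants $c,\rho_0>0$ with the following property. Let $T\ge1$ and $\rho\le\rho_0$. For each of (a) and (b), there are a public policy with floor $\rho$ and a feature law $P_X$ such that every estimator satisfies*

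$$\text{(a)}\quad\sup_P\ \Pr\Big(|\widehat M_T-M_T|\ge c\sqrt{\tfrac{\log(e+N)}{1+N}}\Big)\ge c,$$

$$\text{(b)}\quad\sup_P\ \Pr\Big(\max_{T\le t\le2T}|\widehat M_t-M_t|\ge c\,\tfrac{\log(e+N)}{\sqrt{1+N}}\Big)\ge c.$$

*Here $\widehat M_t$ uses the record up to time $t$, and $P$ ranges over finitely supported laws with marginal $P_X$. Once $N$ exceeds an absolute constant, both suprema are at least $1/8$.*

*For every $\rho\le1/2$, the same bounds hold when the supremum also ranges over policies, even if the estimator is shown the entire functions $\pi_t(\cdot)$.*

The proof is in Appendix A. Its starting point is that a policy can discover a constant amount of mass in the last $\rho T$ steps, after which only about $\rho\cdot\rho T=N$ forced labels remain to measure the new classes. The policy can do the same on about $\log N$ shorter time scales, and each scale adds variance of order $1/N$. In (b) the scales form a binary tree in time, and errors of size $1/\sqrt N$ can all have the same sign along one branch.

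#### 3.1.3 A positive result under a structural assumption

Unequal labeling probabilities alone do not cause the loss in Theorem 3.5.

**Theorem 3.6** (Designs fixed in advance). *Suppose that $S_0$ and $\pi_1,\dots,\pi_T$ are deterministic and known, and that $n=\rho T\ge1$. Put $\Lambda=\sum_{t\le T}\pi_t$, and let $C_y$ count the observed labels equal to $y$ up to time $T$. Then*

$$\widetilde M=\sum_{t\le T}\frac{\xi_t\mathbf 1\{Y_t\notin S_0,\ C_{Y_t}=1\}}{\Lambda(X_t)}\qquad\text{satisfies}\qquad\mathbb E(\widetilde M-M_T)^2\le\frac7n .$$

*Proof.* All sums over $y$ exclude $S_0$. Put

$$q_{yt}=\mathbb E[\pi_t(X);Y=y],\qquad c_{yt}=\mathbb E[\pi_t(X)/\Lambda(X);Y=y].$$

Then $\sum_tc_{yt}=p_y$ and $c_{yt}\le p_y/n$. Therefore

$$0\le\mathbb E\widetilde M-\mathbb EM_T=\sum_y\sum_tc_{yt}q_{yt}\prod_{s\ne t}(1-q_{ys})\le\frac1n\sum_yp_y\Pr(C_y=1)\le\frac1n.$$

For independent observations, the Efron–Stein inequality states that $\operatorname{Var}f\le\sum_t\mathbb E(f-f_t)^2$ whenever $f_t$ does not depend on observation $t$ (Boucheron et al., 2013, Theorem 3.1). We obtain $f_t$ by deleting the $t$-th label.

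Deletion changes $\widetilde M$ by the point's own weight if its class count is one, by its partner's weight if the count is two, and not at all otherwise. Thus

$$\operatorname{Var}\widetilde M\le\sum_t\mathbb E[\xi_t/\Lambda(X_t)^2]=\mathbb E[1/\Lambda(X)]\le1/n.$$

Let $Q_y=\sum_tq_{yt}\ge np_y$. Then $\Pr(C_y=1)\le Q_ye^{1-Q_y}$, so

$$\operatorname{Var}M_T\le\sum_yp_y^2\Pr(C_y=1)\le\frac1n\sum_yp_yQ_y^2e^{1-Q_y}\le\frac2n.$$

The mean squared error is at most $(1+\sqrt2)^2/n+1/n^2\le7/n$. $\square$

### 3.2 Sequential anytime bounds

**Theorem 3.7** (Two-sided confidence sequence). *For $\delta\in(0,1)$, put*

$$r_t(\delta)=\frac{32\,(2+\log(N_t/\delta))}{\sqrt{N_t}}.$$

*For every $P$, every policy with floor $\rho$, and every discovery-driven loss, Algorithm 1 satisfies*

$$\Pr\big(|\bar R_t-R_t|\le r_t(\delta)\text{ for all }t\text{ with }N_t\ge4\big)\ge1-\delta .$$

The proof is in Appendix B. We can now state the main conclusion.

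**Theorem 3.8** (Minimax rates). *Uniformly in $T\ge1$ and $\rho\in(0,1/2]$, with suprema over $P$ and over policies with floor $\rho$,*

$$\inf_{\widehat M}\sup\ \mathbb E(\widehat M_T-M_T)^2\asymp\frac{\log(e+\rho^2T)}{1+\rho^2T},$$

$$\inf_{(\widehat M_t)}\sup\ \mathbb E\sup_{t\ge T}(\widehat M_t-M_t)^2\asymp\frac{\log^2(e+\rho^2T)}{1+\rho^2T}.$$

*For $\rho\le\rho_0$, the orders are unchanged if a worst-case public policy and $P_X$ are announced before the estimator is chosen.*

*Proof.* The lower bounds follow from Theorem 3.5. The upper bounds are trivial for $N<4$. For $N\ge4$, the first is Theorem 3.4. Since $r_t(\delta)$ decreases for $t\ge T$, Theorem 3.7 gives $\Pr(\sup_{t\ge T}|\bar R_t-R_t|>r_T(\delta))\le\delta$ for every $\delta$. Integrating this tail gives the second. $\square$

### 3.3 Coverage guarantees with novel labels

Let $a_{\rm nov}(x)$ be a fixed novelty score. Let $a(\cdot,y)$ be a nonconformity score, fitted in any way and frozen when $y$ enters the label set. For $q=(q_1,q_2)$ in a finite grid $\mathcal Q$, define

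$$C_t(x;q)=\{y\in S_t:a(x,y)\le q_1\}\ \cup\ \{\texttt{NOVEL}\text{ if }a_{\rm nov}(x)>q_2\}.$$

A label outside $S_t$ counts as covered when the set contains $\texttt{NOVEL}$. Let $R_t(q)$ be the miscoverage on a fresh point, given $\mathcal F_t$.

**Corollary 3.9** (Anytime conditional coverage). *With probability at least $1-\delta$, the following holds for all $q\in\mathcal Q$ and all $t$ with $N_t\ge4$, where $r=r_t(\delta/|\mathcal Q|)$. If $\bar R_t(q)+r\le\alpha$, then $C_t(\cdot;q)$ has coverage at least $1-\alpha$. Conversely, every $q$ with $R_t(q)\le\alpha-2r$ passes this test.*

*Proof.* The miscoverage loss at $(x,y)$ changes only when $y$ is discovered. Apply Theorem 3.7 to each $q$ and take a union bound. $\square$

The corollary requires no separation of the scores, and the labeled points need not be exchangeable.

## 4 Prediction-Powered Inference for a growing label space

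The forward estimator accepts the usual prediction-based correction (Robins et al., 1994; Angelopoulos et al., 2023). Put $g_t=\sum_{s<t}\Delta_s/(T-s)$, so that $\sum_{t\le T}g_t=\ell_{T-1}$. Let $\widehat g_t(x)$ be a bounded prediction of $g_t(x,Y)$ built from the past record. Define

$$\widehat R_T^{\rm PP}=\sum_{t\le T}\Big[\widehat g_t(X_t)+\frac{\xi_t}{\pi_t(X_t)}\big(g_t(X_t,Y_t)-\widehat g_t(X_t)\big)\Big].$$

**Theorem 4.1** (PPI finite-sample bound). *If $\sum_t\mathbb EP(g_t-\widehat g_t)^2\le\eta\sum_t\mathbb EPg_t^2$, then*

$$\mathbb E(\widehat R_T^{\rm PP}-R_T)^2\le26\Big(1+\frac\eta\rho\Big)\frac{\log(eT)}{\rho T}.$$

*Proof.* The $t$-th summand has conditional mean $Pg_t$ and conditional variance $\operatorname{Var}_P(g_t)+P[(\pi_t^{-1}-1)(g_t-\widehat g_t)^2]$. Hence

$$\mathbb E(\widehat R^{\rm PP}_T-R_{T-1})^2\le(1+\eta/\rho)\sum_t\mathbb EPg_t^2.$$

By (3.1) and Lemma 3.2, splitting at $s=T/2$,

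$$\sum_t\mathbb EPg_t^2\le2\sum_{s<T}\frac{\mathbb ED_s}{T-s}\le\frac{12\log(eT)}{\rho T}.$$

Finally, $\mathbb E(R_T-R_{T-1})^2\le\mathbb ED_T\le1/(\rho T)$. $\square$

**Discussion** The zero predictor has $\eta=1$. A predictor with $\eta\le\rho$ restores the rate $1/(\rho T)$ up to a logarithm. The weights $1/(T-s)$ show that this accuracy is needed mainly on recently discovered classes. Theorem 3.5 holds with $P_X$ known, so no amount of unlabeled data can guarantee such a gain.

## 5 Discussion

### 5.1 Limitations and Interpretations

**Worst-case policies** The policies in Theorem 3.5 buy only $O(\rho T)$ labels when $N$ is large, but they are deliberately constructed. A particular practical policy may allow a better rate.

**Constants** We have not optimized constants, and we report no experiments. The radius in Theorem 3.7 is conservative, and our value of $\rho_0$ is extremely small. The two displayed rates in Theorem 3.8 do not require $\rho\le\rho_0$.

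**Model** The stream is i.i.d. Corollary 3.9 does not cover retraining the scores of previously discovered classes.

### 5.2 Relation to Other Methods

Testing on later observations is the idea of progressive validation (Blum et al., 1999). The closest estimator we know is that of Pardeshi et al. (2025), which evaluates two consecutive losses on the next observation. Their variance bound is $O(\max\{1/t,\sigma_t\})$, where $\sigma_t^2$ bounds the variance of a one-step change. For the novel mass, $\sigma_t^2$ can be of order $1/t$, which gives $t^{-1/2}$ even with full labeling. We reach $\log t/t$ by evaluating each change on all later observations and using the disjoint supports of the changes.

The second-moment argument on a tree in Appendix A follows Arias-Castro et al. (2008). Hiding information by one-time pads appears in Hardt & Ullman (2014). The demand that the adaptive party have no private knowledge of $P$ comes from Elder (2016) and Nissim et al. (2023). We meet it by combining the secret-sharing scheme of Ito et al. (1987) with a way for the policy to record, through its choice of labels, which inputs it had labeled earlier.

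### 5.3 Future Research Directions

We do not know whether the logarithms remain necessary for a public policy with a large floor, such as $\rho=1/2$. It would also be useful to have a confidence sequence whose width adapts to benign policies.

### 5.4 Conclusion

The current novel mass can be monitored under arbitrary adaptive labeling exactly when $\rho^2T\to\infty$. An operator who wants such a guarantee should keep the labeling floor well above $T^{-1/2}$, or fix the design in advance.

## A Detailed proof of Theorem 3.5

Fix an absolute constant $p$ such that $1/p$ is an integer and $p^{1/100}\le2^{-1001}$. Put $\rho_0=p/200$. Until Section A.6, assume that $\rho\le\rho_0$ and $N\ge N_0$, a large absolute constant. The notation $o(1)$ refers to $N\to\infty$, uniformly in $\rho$ and $T$.

### A.1 The design

Put $n=\lceil\rho T\rceil$ and $K=1000n/p$. Let $X$ be uniform on $[K]=\{1,\dots,K\}$, whose elements we call *cells*. A cell is *labeled* once some point in it has been labeled.

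Take a complete binary tree with levels $1,\dots,L$. A node $v$ at level $j$ has size

$$b_v=b_j=100^{L-j+1}\lceil N^{1/8}\sqrt T\rceil ,$$

where $L$ is the largest integer for which $b_1\le n$. Then $b_1>n/100$, $L\asymp\log N$ and $2^L\le N$.

Draw independent uniform signs $\sigma_{k,v}\in\{\pm1\}$ for all cells and nodes. A *chain* for a node at level $j$ is a sequence $\mathbf c=(B^1\subseteq\dots\subseteq B^j)$ of subsets of $[K]$. For each pair $(v,\mathbf c)$, independently draw a set $\Phi(v,\mathbf c)$ containing each cell independently with probability $p$. The table $\Phi$ will be public, and the signs will not.

We first define an *ideal* policy that may read the signs. It visits the nodes in depth-first order, parents first. On reaching $v$, it notes the set $B_v$ of labeled cells. Let $\mathbf c_v$ be the chain of these sets along the path from the root to $v$. The visit has two phases.

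1. **Unlocking**, lasting $b_v/p$ steps. Use propensity $1$ on the unlabeled cells of $\Phi(v,\mathbf c_v)$, until a quota of $b_v/100$ of them have been labeled.
2. **Burst**, lasting $b_v$ steps. Use propensity $1$ on the unlabeled cells with $\sigma_{k,v}=+1$.

In every other case the propensity is $\rho$.

Let $I_v$ be the time interval occupied by $v$ and its descendants. Then $|I_v|\le2b_v/p$, so the whole traversal takes at most $T$ steps. For part (a), schedule it to end at $T$. For part (b), start it at $T+1$. We identify a leaf $\omega$ with its path from the root, and write $t_\omega$ for the end of its burst.

Put $\tilde\sigma_{k,v}=\sigma_{k,v}\mathbf 1\{k\notin B_v\}$. Let $\mathcal D$ be the $\sigma$-field generated by $(X_t,U_t)_{t\le2T}$, $\Phi$ and $\tilde\sigma$. All ideal labeling decisions are $\mathcal D$-measurable.

### A.2 The distributions and the public policy

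A set $J\subseteq[K]$ *opens* $(v,\mathbf c)$, where $\mathbf c=(B^1,\dots,B^j)$, if $B^j\subseteq J$ and

$$\big|\Phi\big(v_i,(B^1,\dots,B^i)\big)\cap(J\setminus B^i)\big|\ge b_i/100\qquad\text{for all } i\le j.$$

Here $v_1,\dots,v_j=v$ is the path to $v$. This property is preserved when $J$ is enlarged. The *secret* of $(v,\mathbf c)$ is the vector $(\sigma_{k,v})_{k\notin B^j}$.

For every $(v,\mathbf c)$ and every $J$ that opens it, split the secret into $|J|$ *shares*. These are sign vectors, uniform subject to having the secret as their coordinatewise product. Use independent randomness for each splitting, and give one share to each cell of $J$. The *payload* of a cell is the list of its shares.

Any proper subset of the shares in one splitting is uniform and independent of the secret. Consequently:

> (S) The payloads of a set of cells determine the secrets that the set opens. Given $\Phi$, their joint law depends on $\sigma$ only through those secrets.

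Put $\gamma=L^{-1/2}$ in part (a) and $\gamma=1$ in part (b). Let $\theta_v=\gamma\sqrt T/b_v$. These numbers sum to less than $1$ along any path.

Given $(\sigma,\Phi)$, each cell independently receives a *type* $\beta_k\in\{\pm1\}$, also independently of the shares. Under $\mathbb P_0$ its mean is $0$. Under $\mathbb P_\omega$, for a leaf $\omega$, its mean is $\sum_{v\in\omega}\theta_v\sigma_{k,v}$.

A point in cell $k$ has label $(k,\text{payload of }k,z)$, where $z$ is a bit. If $\beta_k=+1$, then $z$ is a fresh fair bit for each point. If $\beta_k=-1$, one fair bit is drawn for the whole cell. Given $\Phi$, this defines priors on finitely supported laws $P$, all with the same $P_X$.

The *public* policy copies the ideal one, except that before each burst it reads the secret of $(v,\mathbf c_v)$ from the labels it has seen. If it cannot, it uses propensity $\rho$ from then on. For fixed $\Phi$, it is a deterministic function of the record.

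### A.3 A good event

Let $G\in\mathcal D$ be the event that the ideal design satisfies the following for every node $v$.

- (G1) At most $5n$ cells are labeled by time $2T$.
- (G2) The unlocking phase of $v$ meets its quota, and at most $b_v/50$ cells get their first label in it.
- (G3) The signs $\sigma_{k,v}$ of the cells first labeled in the burst of $v$ sum to at least $b_v/10$.
- (G4) At the end of $I_v$, at most $b_v^2/(100T)$ cells outside $B_v$ have two or more labels.
- (G5) The set of cells labeled by the end of $I_v$ opens no pair $(v,\mathbf c)$ with $\mathbf c\ne\mathbf c_v$.

By (G2) and (S), the public and ideal runs coincide on $G$. Also, (G2) implies that the proper descendants of $v$ label at most

$$1.02\,b_v\sum_{i\ge1}50^{-i}\le b_v/48\tag{A.1}$$

new cells. In particular, at most $2b_v$ cells are first labeled during $I_v$.

**Lemma A.1.** *The event $G$ has probability $1-o(1)$. This probability is the same under $\mathbb P_0$ and every $\mathbb P_\omega$.*

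*Proof.* The design does not depend on the types. We bound the probability that each condition fails while the earlier ones hold.

(G1) The unforced labels number at most $1.01\sum_vb_v\le2n$. The number of forced labels has mean at most $2n$, and exceeds $3n$ with probability at most $e^{-cn}$.

(G2) The chain $\mathbf c_v$ is determined before $\Phi(v,\cdot)$ is read. So $|\Phi(v,\mathbf c_v)|$ is binomial with mean $1000n$, and is at least $505n$ except with probability $e^{-cn}$. While at most $5n$ cells are labeled, each step then hits an unlabeled member with probability at least $p/2$. Separately, the number of forced labels in the phase has mean $\rho b_v/p\le b_v/200$. Chernoff bounds give both claims, except with probability $2e^{-cb_v}$.

(G3) Except with probability $e^{-cK}$, at least $0.45K$ cells have $\sigma_{k,v}=+1$. While at most $5n$ cells are labeled, each burst step then adds at least $0.44-0.55\rho\ge0.16$ to the sum in conditional mean. Azuma's inequality bounds the remaining failure probability by $e^{-cb_v}$.

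(G4) Labeled cells have propensity $\rho$. While at most $2b_v$ cells have been first labeled during $I_v$, each step relabels one of them with probability at most $2\rho b_v/K$. The count is dominated by a binomial variable with mean at most

$$\frac{2b_v}p\cdot\frac{2\rho b_v}K\le\frac{b_v^2}{250T}.$$

The failure probability is at most $e^{-cb_v^2/T}$.

(G5) Condition on $(X_t,U_t)_t$, on $\sigma$, and on the entries $\Phi(v,\mathbf c_v)$ that were read. This fixes all labeling decisions. The unread entries of $\Phi$ keep their product law.

Suppose (G5) holds at the parent $v'$ of $v$. Let $J$ be the labeled set at the end of $I_v$. If $J$ opens $(v,\mathbf c)$, it also opens the truncated chain at $v'$. By monotonicity, $\mathbf c=(\mathbf c_{v'},B)$ for some $B$ with $B_{v'}\subseteq B\subseteq J$. At the root, take $B_{v'}=\varnothing$ and an empty chain $\mathbf c_{v'}$.

In either case $|J\setminus B_{v'}|\le500b_v$, so there are at most $2^{500b_v}$ choices of $B$. For $B\ne B_v$, the unread set $\Phi(v,\mathbf c)$ contains $b_v/100$ elements of $J\setminus B$ with probability at most $2^{500b_v}p^{b_v/100}$. By the choice of $p$, the union bound is at most $2^{-b_v}$.

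Each bound above is $O(e^{-cN^{1/4}})$, and there are fewer than $N$ nodes. $\square$

### A.4 The novel masses are separated

Let $O_\omega$ and $H_\omega$ be the sets of cells with exactly one label and with at least two labels at time $t_\omega$. A cell in $O_\omega$ contributes $(1+\beta_k)/(4K)$ to the novel mass. Hence

$$M_{t_\omega}=m_\omega+\frac1{4K}\sum_{k\in O_\omega}\beta_k,$$

where $m_\omega$ is a function of the record up to $t_\omega$ and of $(\beta_k)_{k\in H_\omega}$.

Let $\mathcal D_\omega$ be generated by $\mathcal D$ and all signs $\sigma_{k,v}$ with $v\notin\omega$. The design reads only the signs $\tilde\sigma$, and each $B_v$ is fixed before any sign of $v$ is read. So, given $\mathcal D_\omega$, the remaining signs are independent and uniform. It follows that the types are independent given $\mathcal D_\omega$. Their means are $0$ under $\mathbb P_0$, and under $\mathbb P_\omega$ they are

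$$\mu_k^\omega=\sum_{v\in\omega}\theta_v\tilde\sigma_{k,v}.$$

Fix $v\in\omega$. The set $O_\omega\setminus B_v$ consists of the cells first labeled during $I_v$ up to time $t_\omega$, less those labeled again. On $G$, conditions (G3), (G2), (A.1) and (G4), together with $b_v\le T$, give

$$\sum_{k\in O_\omega}\tilde\sigma_{k,v}\ge b_v\Big(\frac1{10}-\frac1{50}-\frac1{48}-\frac1{100}\Big)\ge\frac{b_v}{25}.$$

Therefore $\sum_{k\in O_\omega}\mu_k^\omega\ge4a$, where $a=\gamma L\sqrt T/100$. Put

$$\varepsilon=\frac a{4K}\asymp\frac{\gamma L}{\sqrt N}.$$

This is the order claimed in both (a) and (b).

On $G$ we have $|O_\omega|\le5T$. By Hoeffding's inequality, $\sum_{O_\omega}\beta_k$ deviates from its conditional mean by $a$ or more with conditional probability at most $2\exp(-\gamma^2L^2/10^5)$.

Let $\Omega$ consist of the last leaf in part (a), and of all leaves in part (b). In both cases $|\Omega|\exp(-\gamma^2L^2/10^5)=o(1)$. Hence

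$$\mathbb P_0\Big(\max_{\omega\in\Omega}|M_{t_\omega}-m_\omega|<\varepsilon\Big)=1-o(1),\qquad\min_{\omega\in\Omega}\mathbb P_\omega\big(M_{t_\omega}-m_\omega>3\varepsilon\big)=1-o(1).\tag{A.2}$$

### A.5 The hypotheses cannot be distinguished in time

Fix an estimator, which may depend on $\Phi$, and apply it to the ideal record. Define

$$A_\omega=\{\widehat M_{t_\omega}-m_\omega\le2\varepsilon\},\qquad Z_\omega=\prod_{k\in H_\omega}(1+\beta_k\mu_k^\omega),\qquad\bar Z=\frac1{|\Omega|}\sum_{\omega\in\Omega}Z_\omega .$$

Condition on $(X_t,U_t)_t$, $\Phi$, $\sigma$ and $\beta$. The resulting conditional probability of $A_\omega$ is the same under all hypotheses. On $G$, it depends only on $\mathcal D_\omega$ and $(\beta_k)_{k\in H_\omega}$, for two reasons.

- For $v\in\omega$ we have $t_\omega\in I_v$. By (G5), the only secret of $v$ opened by time $t_\omega$ is that of $(v,\mathbf c_v)$, which is $\mathcal D$-measurable. The secrets of the other nodes are $\mathcal D_\omega$-measurable. Property (S) therefore determines the law of the observed payloads.
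- The single observed bit of a cell in $O_\omega$ is fair, whatever its type.

Given $\mathcal D_\omega$, the likelihood ratio of $(\beta_k)_{k\in H_\omega}$ is $Z_\omega$. Thus

$$\mathbb P_\omega(G\cap A_\omega)=\mathbb E_0[Z_\omega\mathbf 1_{G\cap A_\omega}].\tag{A.3}$$

Clearly $\mathbb E_0[\bar Z\mid\mathcal D]=1$. Take leaves with $t_\omega\le t_{\omega'}$ whose paths share $d$ nodes. Since $H_\omega\subseteq H_{\omega'}$,

$$\mathbb E_0[Z_\omega Z_{\omega'}\mid\mathcal D]=\prod_{k\in H_\omega}(1+\mu_k^\omega\mu_k^{\omega'})\le\exp\Big(\sum_{u\in\omega'}\sum_{v\in\omega}\theta_u\theta_v\,|H_\omega\setminus(B_u\cup B_v)|\Big).$$

A node $u\in\omega'\setminus\omega$ is visited after $t_\omega$. Then $H_\omega\subseteq B_u$, and its terms vanish. If $u$ and $v$ both lie on $\omega$, at levels $i$ and $j$, then on $G$ condition (G4) at the deeper node bounds the term by

$$\frac{\gamma^2T}{b_ib_j}\cdot\frac{\min(b_i,b_j)^2}{100T}=\frac{\gamma^2}{100}\,100^{-|i-j|}.$$

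Summing over $v\in\omega$ and over the $d$ shared nodes gives $\mathbb E_0[Z_\omega Z_{\omega'}\mid\mathcal D]\le e^{\gamma^2d/50}$ on $G$.

In part (a), $\gamma^2d=1$. In part (b), two independent uniform leaves have $\Pr(d\ge j)\le2^{1-j}$, so the average of $e^{d/50}$ is at most $\sum_{j\ge1}2^{-j}e^{j/50}<1.05$. In both cases $\mathbb E_0[\bar Z^2\mid\mathcal D]\le1.05$ on $G$. By Cauchy–Schwarz,

$$\mathbb E_0\big[|\bar Z-1|\mathbf 1_G\big]\le1/4.\tag{A.4}$$

Say that the estimator *fails* if $\max_{\omega\in\Omega}|\widehat M_{t_\omega}-M_{t_\omega}|\ge\varepsilon$ in the public run. Suppose that it fails with $\mathbb P_0$-probability at most $1/4$. The two runs agree on $G$, so (A.2) shows that $E=G\cap\bigcap_{\omega\in\Omega}A_\omega$ has $\mathbb P_0(E)\ge3/4-o(1)$. By (A.3) and (A.4),

$$\frac1{|\Omega|}\sum_{\omega\in\Omega}\mathbb P_\omega(G\cap A_\omega)\ge\mathbb E_0[\bar Z\mathbf 1_E]\ge\frac12-o(1).$$

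The estimator fails on $G\cap A_\omega\cap\{M_{t_\omega}-m_\omega>3\varepsilon\}$. By (A.2), its average failure probability under the $\mathbb P_\omega$ is therefore at least $1/4$.

Hence every estimator fails with probability at least $1/8$ under the mixture $\frac12\mathbb P_0+\frac1{2|\Omega|}\sum_\omega\mathbb P_\omega$. The estimator was allowed to depend on $\Phi$, which takes finitely many values. So for some fixed $\Phi$, the smallest achievable failure probability is at least $1/8$. That value of $\Phi$ defines the required public policy.

### A.6 The remaining cases

**Floors up to $1/2$.** Delete the unlocking phases, the table $\Phi$ and the payloads. Use the ideal policy, so that the prior now ranges over pairs of a law and a policy. The traversal takes at most $1.03n\le T$ steps, and (G2) and (G5) are vacuous. The other steps used only $\rho\le1/2$. The functions $\pi_t(\cdot)$ are $\mathcal D$-measurable, so showing them to the estimator preserves (A.3).

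**Bounded $N$.** Let $N<N_0$. Put $\rho_1=\rho_0$ in the public case and $\rho_1=1/2$ otherwise. If $T\ge N_0/\rho_1^2$, use the construction with the larger floor $\sqrt{N_0/T}\le\rho_1$.

Otherwise $T$ is bounded. Use a single cell of uniformly random type, label the first point surely, and label later points with probability $1/2$. With probability $2^{1-T}$ there is no second label by time $T$. Given the record, $M_T$ is then equally likely to be $0$ or $1/2$. This proves both bounds after decreasing $c$. $\square$

## B Detailed proof of Theorem 3.7

A plain union bound over time would give $\log t$ in place of $\log N_t$. We avoid this by charging each time in proportion to its expected variance.

**Lemma B.1.** *Let $(\mathsf E_t)_{t\le u}$ be a martingale starting at zero, with increments bounded by $1/\lambda$ and terminal predictable quadratic variation $V$. For $y\ge2$ and $v\ge0$,*

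$$\Pr\Big(\lambda\max_{t\le u}|\mathsf E_t|\ge y,\ \lambda^2V\le v\Big)\le2e^{v-y},\tag{B.1}$$

$$\Pr\big(\lambda|\mathsf E_u|\ge y,\ \lambda^2V\le v\big)\le3e^{v-y}\lambda^2\,\mathbb EV.\tag{B.2}$$

*Proof.* Let $V_t$ be the predictable quadratic variation at time $t$. Since $e^z\le1+z+z^2$ for $|z|\le1$, the processes $\exp(\pm\lambda\mathsf E_t-\lambda^2V_t)$ are supermartingales. The maximal inequality for nonnegative supermartingales gives (B.1). Averaging the two processes gives

$$\mathbb E\big[(\cosh(\lambda\mathsf E_u)-1)e^{-\lambda^2V}\big]\le1-\mathbb Ee^{-\lambda^2V}\le\lambda^2\mathbb EV.$$

Markov's inequality and $\cosh y-1\ge e^y/3$ give (B.2). $\square$

Fix a power of two $h$ with $\nu=\rho h\ge1$, and consider the epoch $h^2\le t<4h^2$. Here $W=h\lceil\nu\rceil\le h^2/2$, and the update times $u$ are the multiples of $h$ in the epoch. Put $\lambda=\nu/4$. We claim that for $y\ge2$,

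$$\Pr\Big(\max_{h^2\le t<4h^2}|\bar R_t-R_t|>\frac{8(y+1)}\nu\Big)\le9\nu^{5/2}e^{-y}.\tag{B.3}$$

The error never exceeds one, so we may assume $y\le\nu$.

**Discovered mass.** Divide $(h^2/2,4h^2]$ into $3.5h$ blocks of length $h$. Let $G$ be the event that $M_t$ drops by at most $4/\nu$ on each block. By Lemma 3.2, and since $h\ge2\nu$,

$$\Pr(G^c)\le3.5he^{-h}\le3e^{-h/2}\le3e^{-y}.$$

On $G$ we have $|R_{u-h}-R_t|\le8/\nu$ whenever $u\le t<u+h$.

**Decomposition.** Let $\kappa_u$ be the weights of $\widehat R_u(h,W)$, and put $\kappa^\circ(s,t)=\mathbf 1\{s<t\le s+W\}/W$. Then

$$\widehat R_u(h,W)-R_{u-h}=\mathsf E_u[\kappa^\circ]+\mathsf E_u[\kappa_u-\kappa^\circ].$$

**First term.** This is a single martingale in $u$. By Lemma 3.3, its quadratic variation is at most $4/(\rho W)\le4/\nu^2$. By (B.1) with $v=1/4$, its absolute value stays below $4y/\nu$ throughout the epoch, except with probability $3e^{-y}$.

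**Second term.** For $s<t\le u$, the weight $\kappa_u-\kappa^\circ$ vanishes if $s\le u-W$. Otherwise its absolute value is at most $1/\max(u-s,h)$. By Lemma 3.3, the corresponding quadratic variation satisfies

$$V^{(u)}\le\frac2\rho\sum_{u-W<s<u}\frac{D_s}{\max(u-s,h)}.$$

On $G$, summing over the $\lceil\nu\rceil$ blocks that precede $u$ gives $V^{(u)}\le8(2+\log\nu)/\nu^2$. Equivalently, $\lambda^2V^{(u)}\le1+\frac12\log\nu$.

Each $s\ge1$ appears in this sum for at most $\lceil\nu\rceil$ update times, and $s=0$ never appears. So, on every sample path,

$$\sum_uV^{(u)}\le\frac{2\lceil\nu\rceil}{\rho h}\sum_{s\ge1}D_s\le4 .$$

Summing (B.2) over the update times gives

$$\Pr\Big(G,\ \max_u|\mathsf E_u[\kappa_u-\kappa^\circ]|\ge\frac{4y}\nu\Big)\le3e\sqrt\nu\,e^{-y}\cdot\frac{\nu^2}{16}\cdot4\le3\nu^{5/2}e^{-y}.$$

Clipping cannot increase the error, so the three bounds prove (B.3).

Finally, take $y=\log(18\nu^{7/2}/\delta)$. The epoch then fails with probability at most $\delta/(2\nu)$. These probabilities sum to at most $\delta$, because $\nu\ge1$ doubles from one epoch to the next. Every $t$ with $N_t\ge4$ lies in such an epoch, with $\sqrt{N_t}/2<\nu\le\sqrt{N_t}$. For that epoch,

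$$\frac{8(y+1)}\nu\le\frac{16\,\big(4+\frac74\log N_t+\log(1/\delta)\big)}{\sqrt{N_t}}\le r_t(\delta).\qquad\square$$
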